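# One Curve Suffices: A Short Convergence Proof for PENDANTSS

Claude

*Autonomous unpublished manuscript*

**Abstract.** PENDANTSS, due to Zheng, Chouzenoux and Duval, removes a trend from a sparse signal while blindly deconvolving it. We give a short proof that its iterates converge to a critical point. The trust-region majorant follows from a scalar inequality for the logarithm. The length of the iteration is then bounded by comparison with one auxiliary curve. No Kurdyka–Łojasiewicz inequality or abstract convergence theorem is used. We make explicit three conditions on which the original proof also relies, and show that the statement is false without any one of them.

## I. Introduction and background

Peak-like measurements in analytical chemistry are commonly modeled as

$$y=\overline s*\overline\pi+\overline t+n, \tag{1}$$

with sparse *spikes* $\overline s\in\mathbb R^N$, an unknown *kernel* $\overline\pi\in\mathbb R^L$, a slow *trend* $\overline t$ and *noise* $n$. PENDANTSS [1] filters out the trend and promotes sparsity with the SOOT/SPOQ norm ratios [2], [3]. It alternates a trust-region step on the signal with a gradient step on the kernel. Its main theorem states that the whole sequence of iterates converges to a critical point.

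On the one hand, such results are usually derived from the Kurdyka–Łojasiewicz (KL) inequality. The proof in [1] imports a majorant from [3, Prop. 2], bounds the metrics on both sides, establishes descent, and refers to [4, Theorem 3.1] for the rest. The shortest completion we know is that of [5], [6]. After the descent and subgradient estimates, it has three further stages:

- the nonsmooth KL inequality, proved by stratification in [7];
- a uniformization or trapping argument, so that this inequality applies to all late iterates;
- a recursion linking consecutive step lengths through a concave desingularizing function.

On the other hand, gradient inequalities are themselves proved by differentiating along a curve of nearly minimal slope, the *talweg*. We borrow this idea from Kurdyka [8]; see also [9] and [10, Theorem 4.4]. Adding an auxiliary variable to the objective is familiar from KL analyses [11], [12]. So is comparing the sum of the steps with an integral [13].

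Our contributions are (i) a direct proof of the majorant and (ii) a curve that minimizes the *decrease of the objective* rather than the slope, so that one differentiation replaces all three stages. Sections II and III recall the problem and the algorithm. Section IV contains the entire proof.

## II. Problem formulation

### A. Peak/trend/noise separation

Let $H\in\mathbb R^{N\times N}$ (in practice a high-pass filter) and $\lambda>0$. Let $C_1\subset\mathbb R^N$ and $C_2\subset\mathbb R^L$ be non-empty closed convex sets, and put $C=C_1\times C_2$. The problem of [1] is

$$\underset{(s,\pi)\in C}{\text{minimize}}\quad f(s,\pi)=\varphi(s,\pi)+\lambda\Psi(s),\qquad \varphi(s,\pi)=\tfrac12\|H(y-\pi*s)\|^2. \tag{2}$$

### B. SPOQ/SOOT norm ratio penalties

For $p\in\,]0,2[$, $q\in[2,+\infty[$ and $\alpha,\beta,\eta>0$, the penalty is $\Psi=\frac1p\log P-\log\ell$, where

$$P(s)=\beta^p+\sum_{n=1}^N\big((s_n^2+\alpha^2)^{p/2}-\alpha^p\big),\qquad \ell(s)=\big(\eta^q+\|s\|_q^q\big)^{1/q}. \tag{3}$$

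When $q=2$, [1] also requires $\eta^2\alpha^{p-2}>\beta^p$. We do not need this restriction.

## III. Optimization algorithm

### A. Problem structure

Function $f$ is of class $\mathcal C^2$, so $\nabla f$ is Lipschitz on bounded sets. Function $\varphi$ is quadratic in each block. Let $\Lambda_1(\pi)$ and $\Lambda_2(s)$ be Lipschitz constants of $\nabla_1\varphi(\cdot,\pi)$ and $\nabla_2\varphi(s,\cdot)$.

For $z\in C$, with normal cone $N_C(z)=\{r: r^\top(x-z)\le0\ \text{for all } x\in C\}$, set

$$\sigma(z)=\min_{r\in N_C(z)}\|\nabla f(z)+r\|. \tag{4}$$

The critical points of (2) are the zeros of $\sigma$. Since $\nabla f$ is continuous and $N_C$ has a closed graph, $\sigma$ is lower semicontinuous on $C$.

### B. Trust-Region PENDANTSS algorithm

Both updates use the same inexact rule [1, (17), (19)]. Let $\kappa>0$ be the larger of the two fixed tolerances $\kappa_1,\kappa_2$ of [1]. Given a convex set $D$, call $x^+\in D$ a *step from $x\in D$ with data $(g,A,\gamma)$* if, for some $r\in N_D(x^+)$,

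$$(x^+-x)^\top g+\gamma^{-1}\|x^+-x\|_A^2\le0,\qquad \|g+r\|\le\kappa\|x^+-x\|_A, \tag{5}$$

where $\|d\|_A^2=d^\top Ad$. The signal metric for a radius $\rho\ge0$ is

$$A_\rho(s,\pi)=(\Lambda_1(\pi)+\lambda\chi_\rho)\,\mathrm{Id}_N+\lambda\,\mathrm{Diag}(w_n(s))_{1\le n\le N}, \tag{6}$$

with $\chi_\rho=(q-1)(\eta^q+\rho^q)^{-2/q}$ and $w_n(s)=(s_n^2+\alpha^2)^{p/2-1}/P(s)$.

> **Algorithm 1** (from [1], with the stopping test removed).
>
> *Settings:* $\theta\in\,]0,1[$, an integer $\mathcal I\ge1$, stepsizes $\gamma_{s,k},\gamma_{\pi,k}\in[\underline\gamma,2-\overline\gamma]$ with $\underline\gamma,\overline\gamma>0$, and $(s_0,\pi_0)\in C$.
>
> For $k=0,1,\dots$:
>
> 1. *Signal update.* Try in turn the radii $\rho_{k,i}=\theta^{i-1}\rho_{k,1}$ for $1\le i<\mathcal I$, then $\rho_{k,\mathcal I}=0$. At trial $i$, take a step $s_{k,i}\in C_1$ from $s_k$ with data $(\nabla_1f(s_k,\pi_k),A_{\rho_{k,i}}(s_k,\pi_k),\gamma_{s,k})$. Accept as $s_{k+1}$ the first one with $\|s_{k,i}\|_q\ge\rho_{k,i}$.
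> 2. *Kernel update.* Take a step $\pi_{k+1}\in C_2$ from $\pi_k$ with data $(\nabla_2f(s_{k+1},\pi_k),\Lambda_2(s_{k+1})\mathrm{Id}_L,\gamma_{\pi,k})$.

### C. Convergence result

Write $z_k=(s_k,\pi_k)$. The proof in [1] relies on three conditions that its theorem does not display.

**(A1)** *The sequence $(z_k)$ is bounded.* This is necessary for convergence. It comes from coercivity in [4], and from compact constraints in [3] and in the experiments of [1].

**(A2)** *One has $\inf_k\Lambda_2(s_{k+1})>0$.* This is asserted in Lemma 1 of the supplement to [1], and assumed in [2, Prop. 1]. Under (A1), any positive continuous choice of $\Lambda_2$ satisfies it.

**(A3)** *The current signal lies in its trust region: $\rho_{k,1}\le\|s_k\|_q$.* This is stated after (31) in [3], and the majorant quoted from there requires it. Both papers print $\rho_{k,1}=\|s_k\|_q^q$, which we read as a misprint for $\|s_k\|_q$.

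**Theorem 1** ([1, Theorem 1]). *Let $C_1$ and $C_2$ be semi-algebraic, and let $(z_k)$ be generated by Algorithm 1 under (A1)–(A3). Then $\sum_k\|z_{k+1}-z_k\|<\infty$, and $(z_k)$ converges to a critical point of (2).*

Read without these conditions, the statement in [1] is false. The supplementary material gives a counterexample for each omission. Conversely, we use neither an upper bound on the metrics nor the hypothesis of [1] that $\nabla f$ is Lipschitz on all of $C$.

## IV. Proposed proof of Theorem 1

### A. Majorant

**Lemma 1.** *If $\|s\|_q\ge\rho$ and $\|s+d\|_q\ge\rho$, then*

$$f(s+d,\pi)\le f(s,\pi)+d^\top\nabla_1f(s,\pi)+\tfrac12\|d\|^2_{A_\rho(s,\pi)}. \tag{7}$$

*Proof.* We bound the first-order Taylor remainder of each term of $f$. That of $\varphi(\cdot,\pi)$ is at most $\frac12\Lambda_1(\pi)\|d\|^2$.

For $\frac1p\log P$ we use the usual half-quadratic bound, as in [2]. This function is concave in the variables $s_n^2$, with partial derivatives $w_n/2$. Its increment is therefore at most $\frac12\sum_nw_n(2s_nd_n+d_n^2)$, and its remainder at most $\frac12\sum_nw_nd_n^2$.

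Finally, $\ell(s)=\|(\eta,s)\|_q$ is convex, and is 1-Lipschitz because $q\ge2$. With $a=\ell(s)$ and $b=\ell(s+d)$, this gives $d^\top\nabla\ell(s)\le b-a$ and $|b-a|\le\|d\|$. So the remainder of $-\log\ell$ is at most

$$\log a-\log b+\frac{b-a}{a}\le\frac{(b-a)^2}{2\min(a,b)^2}\le\frac{\chi_\rho}2\|d\|^2. \tag{8}$$

The first inequality is Taylor's formula for the logarithm. The second uses $a,b\ge(\eta^q+\rho^q)^{1/q}$. ∎

### B. Descent properties

We now derive the two classical estimates of [5], treating both blocks at once and measuring everything by the decrease of $f_k=f(z_k)$.

**Lemma 2.** *The sequence $(f_k)$ is nonincreasing. With $u_k=\sqrt{f_k-f_{k+1}}$, there is $c>0$ such that, for all $k$,*

$$\|z_{k+1}-z_k\|\le c\,u_k,\qquad \sigma(z_{k+1})\le c\,u_k. \tag{9}$$

*Proof.* Let $\rho_k$ be the accepted radius. Set $d_k=z_{k+1}-z_k$ and

$$g_k=\big(\nabla_1f(s_k,\pi_k),\nabla_2f(s_{k+1},\pi_k)\big),\qquad M_k=\mathrm{Diag}\big(A_{\rho_k}(z_k),\Lambda_2(s_{k+1})\mathrm{Id}_L\big).$$

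The radii $\rho_k\le\|s_{k+1}\|_q$ are bounded by (A1). Hence (6) and (A2) give $M_k\succeq\nu\,\mathrm{Id}$ for a fixed $\nu>0$.

By (A3) and the acceptance test, Lemma 1 applies to the signal update. Adding the Taylor bound for the quadratic $f(s_{k+1},\cdot)$, then using the first inequality of (5) on each block, yields

$$f_{k+1}-f_k\le d_k^\top g_k+\tfrac12\|d_k\|^2_{M_k}\le-\mu\|d_k\|^2_{M_k},\qquad \mu=\frac1{2-\overline\gamma}-\frac12>0. \tag{10}$$

Thus $\sqrt\nu\,\|d_k\|\le\|d_k\|_{M_k}\le u_k/\sqrt\mu$.

The second inequality of (5) provides $r_k\in N_C(z_{k+1})$ with $\|g_k+r_k\|\le\kappa\|d_k\|_{M_k}$. Both blocks of $g_k$ are evaluated within distance $\|d_k\|$ of $z_{k+1}$. If $K$ is a Lipschitz constant of $\nabla f$ on a ball containing all these points, then

$$\sigma(z_{k+1})\le\kappa\|d_k\|_{M_k}+2K\|d_k\|,$$

and (9) follows. ∎

### C. Comparison with one curve

A set is *definable* if it is described by a first-order formula over the reals using real constants, $+$, $\times$, $<$ and $\exp$. A map is definable if its graph is. The semi-algebraic set $C$ is definable. So are $f$, $\nabla f$ and $\sigma$, by their formulas and the identity $x^a=\exp(a\log x)$ for $x>0$.

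We quote two general facts about one real variable. The KL route needs both as well.

- **(F1)** A definable subset of $\mathbb R$ is a finite union of points and intervals [14].
- **(F2)** A definable function $]a,b[\,\to\mathbb R$ is $\mathcal C^1$ and monotone, possibly constant, on $]a,b'[$ for some $b'\in\,]a,b]$ [15, 4.1].

**Lemma 3.** *One has $\sum_ku_k<\infty$.*

*Proof.* By (A1), $f_k$ decreases to a finite limit $f_*$, and $u_k\to0$. We may assume $f_k>f_*$ for all $k$, since otherwise $u_k$ is eventually zero. Let $R$ bound all $u_k$ and $\|z_k\|$. For $\tau\in\mathbb R$, consider the compact set

$$T_\tau=\big\{(v,x)\in[0,R]\times C:\ \|x\|\le R,\ \ \sigma(x)\le c\,v,\ \ f(x)+v^2=\tau\big\}.$$

When $T_\tau\neq\varnothing$, let $(v(\tau),x(\tau))$ be its lexicographically smallest element. By (9), $(u_k,z_{k+1})\in T_{f_k}$, so

$$v(f_k)\le u_k. \tag{11}$$

The curve $\tau\mapsto(v(\tau),x(\tau))$ is definable, and its domain contains every $f_k$. By (F1) and (F2), it is defined on an interval $J=\,]f_*,b[$ where all its coordinates are $\mathcal C^1$ and monotone. They are bounded, so their derivatives are integrable on $J$.

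Fix $\tau\in J$, and let $r\in N_C(x(\tau))$ attain the minimum in (4). The function $r^\top x(\cdot)$ is maximal at $\tau$, so $r^\top x'(\tau)=0$. Differentiating $f(x)+v^2=\tau$ gives

$$1=(\nabla f(x)+r)^\top x'+2vv'\le v\,\big(c\|x'\|+2|v'|\big). \tag{12}$$

Hence $v>0$ on $J$, and $1/v$ is integrable there.

The function $v$ is positive and monotone, and $v(f_k)\to0$ by (11), so it is nondecreasing. Choose $k_0$ with $f_{k_0}\in J$. For $k\ge k_0$, (11) then gives $v\le u_k$ on $[f_{k+1},f_k]$, an interval of length $u_k^2$. Therefore

$$\sum_{k\ge k_0}u_k\le\sum_{k\ge k_0}\int_{f_{k+1}}^{f_k}\frac{d\tau}{v(\tau)}\le\int_J\frac{d\tau}{v(\tau)}<\infty.\qquad∎$$

*Proof of Theorem 1.* By (9) and Lemma 3, $(z_k)$ has finite length, so it converges to some $\widehat z\in C$. Lower semicontinuity and (9) give $\sigma(\widehat z)\le\liminf_k\sigma(z_{k+1})=0$. ∎

## V. Conclusion and perspectives

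The convergence of PENDANTSS reduces to the scalar bound (8) and the derivative (12). The slack variable $v$ attaches the residual at $z_{k+1}$ to the previous level $f_k$, which is why no recursion between steps is needed. Lemma 3 uses nothing specific to deconvolution. It applies to any bounded descent sequence satisfying (9) for a definable $\mathcal C^1$ function on a definable closed convex set. A natural next step is to find conditions on the data that ensure (A1) under unbounded constraints.

## Supplementary material: Additional results

Nothing below is used in the proof of Theorem 1. Each example meets the printed hypotheses of [1] and two of (A1)–(A3), yet the conclusion fails.

An *exact step* is the minimizer over $x^+\in D$ of $(x^+-x)^\top g+\frac1{2\gamma}\|x^+-x\|_A^2$. It satisfies (5) with $r=-g-\gamma^{-1}A(x^+-x)$ whenever $\kappa\ge\|A\|^{1/2}/\gamma$. In the first two examples, $\rho_{k,1}=\|s_k\|_q$.

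### A. Without (A1)

Take $N=2$, $L=1$, $y=0$ and $(p,q,\alpha,\beta,\eta^2)=(1,2,1,4,6)$. Let $H$ subtract the mean, and set

$$C_1=\{(x,x):x\ge2\},\quad C_2=\{1\},\quad \Lambda_1(\pi)=\pi^2,\quad \Lambda_2(s)=1+\|Hs\|^2.$$

On $C$ we have $\nabla\varphi=0$ and, with $h=\sqrt{1+x^2}>2$,

$$\nabla\Psi(x,x)=\frac{x(2-h)}{2h(h+1)(h^2+2)}\,(1,1).$$

So $\nabla f$ is Lipschitz on $C$, and increasing $x$ is always a feasible direction with negative slope. There is no critical point. The metrics are bounded above, so exact steps generate an infinite run.

### B. Without (A2)

Take $N=2$, $L=3$, zero-padded convolution, $H=\mathrm{Id}$, $y=0$, and any penalty parameters allowed in [1]. Set $C_1=[-1,1]^2$ and $C_2=\{(\omega,1,\omega):|\omega|\le1\}$, and use the least Lipschitz constants. With $e_k=(-1)^k$, we check that

$$s_k=2^{-k}(1,e_k),\qquad \omega_k=-e_k/3$$

is a run. Its kernels do not converge.

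We have $(\omega,1,\omega)*s_k=(1+e_k\omega)s_k$ and $\Lambda_2(s_k)=3\cdot4^{-k}$. The exact kernel step at $s_k$ with stepsize $3/2$ is $\omega\mapsto(\omega-e_k)/2$, which sends $\omega_{k-1}$ to $\omega_k$.

The vector $\nabla\Psi(s_k)$ is a bounded multiple of $s_k$. For small $\lambda$, it follows that $g=\nabla_1f(z_k)=m_ks_k$ with $m_k=\frac49+O(\lambda)\in[\frac13,1]$. Since $s_{k+1}\perp s_k$, the vector $d=s_{k+1}-s_k$ satisfies

$$d^\top g\le-\tfrac4{15}\|d\|^2,\qquad \|g\|\le\|d\|.$$

The signal metrics are uniformly positive definite and bounded. So $s_{k+1}$ satisfies (5) at every trial, with $r=0$, a small constant stepsize and a large $\kappa$.

### C. Without (A3)

Use the printed radius $\rho_{k,1}=\|s_k\|_q^q$. Take $N=L=1$, $H=1$, $y=-\lambda/20$, $C_1=[19,200]$, $C_2=\{1\}$, $\Lambda_1(\pi)=\pi^2$, $\Lambda_2(s)=s^2$, and

$$(p,q,\alpha,\beta,\eta)=(1,2,\lambda^{-4},\lambda,\lambda^{-1}),\quad \theta=0.99,\quad \mathcal I=1000,\quad \gamma_{s,k}=1.9.$$

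As $\lambda\to\infty$, uniformly in $s\in C_1$ and $\rho>0$,

$$\lambda^{-1}\nabla_1f(s,1)=\tfrac1{20}-\tfrac1s+o(1),\qquad \lambda^{-1}A_\rho(s,1)\le\rho^{-2}+o(1).$$

Consider the cycle $19\to200\to60\to30\to19$. For each move $s\to s^+$, propose $s^+$ at every trial. The positive radii start at $s^2>s^+$ and end below $19$, so all radii tried up to acceptance are at least $0.99\,s^+$. For the four moves, the quantity

$$(s^+-s)\Big(\frac1{20}-\frac1s\Big)+\frac{(s^+-s)^2}{1.9\,(0.99\,s^+)^2}$$

is less than $-0.03$, $-3$, $-0.4$ and $-0.003$, respectively. For large $\lambda$, the first inequality of (5) therefore holds at every trial. The second holds with $r=0$ and a large $\kappa$, since only finitely many cases occur. The cycle is a bounded run that does not converge.

### D. What holds for the printed radius

Let $C_1,C_2$ be semi-algebraic and assume (A1) and (A2). For any choice of initial radii, a run converges to a critical point if and only if $s_{k+1}-s_k\to0$.

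Necessity is clear. For sufficiency, put $a=\ell(s_k)$ and $b=\ell(s_{k+1})$. The acceptance test alone gives $b^{-2}\le\chi_{\rho_k}$. By the first inequality of (8), the majorant (7) holds with $\frac12$ replaced by $\frac12\max(1,b/a)^2$. This factor tends to $\frac12$, because $a\ge\eta$ and $|b-a|\le\|s_{k+1}-s_k\|$. Thus (10) eventually gives descent with $\mu/2$ in place of $\mu$, and the rest of Section IV applies to the tail of the run.
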